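# Exact entropy of wide spike-and-slab recurrent networks and a transition to single-synapse memory with ReLU units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent networks trained as spike-and-slab ensembles develop strong self-connections and a few weights whose removal destroys performance. We show that both features can follow from the entropy of the solutions alone. We consider static networks with i.i.d. centered spike-and-slab recurrent weights, Gaussian input and output weights, and a feature-learning scaling of the readout. We first compute the infinite-width entropy of any task with a continuous loss and a fixed number of trials and time steps. The transfer function may be any Lipschitz function within bounded distance of a positively homogeneous one. The formula couples a mean-field population to finitely many hub neurons. We then solve it for a delayed response in subcritical ReLU networks, sending first the width and then the delay to infinity. For every spike probability in $(0,1)$ there is exactly one critical slab variance, and the transition there is discontinuous. Above it, all recurrent weights of a typical solution are small. Below it, exactly one is of order one. That weight is an excitatory self-connection, and deleting it makes the response exponentially small in the delay. Gaussian weights have no such phase.

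## I. Introduction

A temporal task can usually be solved by many recurrent neural networks (RNNs). It is therefore natural to ask how large the set of solutions is, and which connections a typical solution depends on. Building on Ref. [1], Zou, Li and Huang [2] studied these questions by training a spike-and-slab (SaS) distribution for each connection of a ReLU network. Pronounced self-connections appeared during training. So did a small group of very important (VIP) weights, whose removal reduced the accuracy to chance, while random pruning did almost nothing. These findings were numerical. The entropy of the solutions was estimated by a factorized approximation, and the analytic theory covered only the lazy regime.

Counting solutions goes back to Gardner [3]. For random RNNs, large deviations around dynamical mean-field theory were studied in Refs. [4–6]. When the interactions are bounded, the Gaussian mean-field limit persists for more general couplings [5,7]. Recent theories describe feature learning in Bayesian RNNs by saddle-point methods [8,9], and there is a large-deviation treatment of feedforward networks [10]. These learning theories use Gaussian priors. We will see that they cannot be transferred to SaS networks by matching the variance.

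Two earlier findings point to localization. Feedforward Bayesian ReLU networks can encode a task in a few outlier neurons [11]. For symmetric sub-Gaussian matrices, an atypically large eigenvalue can have a localized eigenvector [12,13]. In particular, Cook, Ducatez and Guionnet [13] proved localization on a single site for a class that includes sparse Gaussian entries. Their work is the closest precedent for ours, and we borrow its idea of separating a localized from a delocalized component. Large deviations of the spectral radius of non-symmetric matrices are studied in Ref. [14]. The memory of a ReLU network, however, is not determined by the spectrum of its weight matrix.

In this work we derive the entropy of nonlinear SaS networks at infinite width (Theorem 1). For a delayed response in subcritical ReLU networks, we reduce its long-delay limit to an explicit problem in two real variables, which has a unique transition (Theorem 2). We then prove that, beyond the transition, all but an exponentially small fraction of the solutions contain a VIP self-connection (Theorem 3). To our knowledge, neither the entropy formula nor this transition was known for nonlinear recurrent networks. The results concern the set of static solutions and do not describe the iterates of a training algorithm.

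## II. Model and ensemble entropy

The network has $N$ units and receives finitely many input sequences $x^\mu(t)$, $0\le t\le T$, of fixed dimension. Its dynamics is

$$
\begin{aligned}
h_i^\mu(t)&=(1-\alpha)h_i^\mu(t-1)+\alpha\Big[\sum_j w_{ij}r_j^\mu(t-1)+w_i^{\rm in}\cdot x^\mu(t)\Big],\\
r_i^\mu(t)&=\phi(h_i^\mu(t)),\qquad z^\mu(t)=\frac1N\sum_i w_i^{\rm out}r_i^\mu(t),
\end{aligned}\tag{1}
$$

with $0<\alpha\le1$ and $h(-1)=r(-1)=0$. The factor $1/N$ in the readout is the feature-learning scaling [8,11]. We assume that $\phi$ is Lipschitz and that $\phi-\bar\phi$ is bounded for some $\bar\phi$ with $\bar\phi(\lambda h)=\lambda\bar\phi(h)$ for $\lambda\ge0$. This covers ReLU, softplus and tanh.

All weights are independent and constant in time. Input and output weights are standard Gaussian. The recurrent weights, including the diagonal, are

$$
w_{ij}=\sqrt{\Xi/N}\,X_{ij},\qquad X_{ij}\sim\pi\,\delta_0+p\,\mathcal N(0,1),\qquad p=1-\pi>0. \tag{2}
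$$

Here $\pi$ is the spike probability and $\Xi/N$ is the slab variance. We call the joint law $\mathbb P$. The letters $B,B',B_j$ denote independent Bernoulli($p$) variables, and $Z$ is an independent standard Gaussian. The cumulant generating function of $X_{ij}$ is

$$
\Lambda(t)=\ln\big(\pi+p\,e^{t^2/2}\big).
$$

It is even and convex, with $0\le\Lambda(t)\le t^2/2$ and $|\Lambda'(t)|\le|t|$. The function $t\mapsto\Lambda(\sqrt t)$ is convex and vanishes at zero, so it is superadditive.

Let $\Gamma$ list all outputs $z^\mu(t)$ and all overlaps $Q^{\mu\mu'}(t,t')=N^{-1}\sum_i r_i^\mu(t)r_i^{\mu'}(t')$. A task is a continuous loss $\ell(\Gamma)\ge0$. By the Gibbs variational principle,

$$
F_N:=-\frac1N\ln\mathbb E\,e^{-N\ell(\Gamma)}=\min_{\tilde{\mathbb P}}\Big\{\tilde{\mathbb E}\,\ell(\Gamma)+\frac1N{\rm KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\Big\}. \tag{3}
$$

The minimum runs over all weight ensembles, factorized or not, and is attained by the posterior $\tilde{\mathbb P}\propto e^{-N\ell}\,\mathbb P$. Thus $F_N$ is the optimal balance between loss and entropy relative to the prior. For a hard constraint, the corresponding entropy is $N^{-1}\ln\mathbb P(\text{constraint holds})$.

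We describe neuron $i$ by a vector $y_i\in\mathbb R^d$. It contains $w_i^{\rm in}$, $w_i^{\rm out}$ and the recurrent inputs $\sum_jw_{ij}r_j^\mu(t-1)$ for $1\le t\le T$. As a regularization, we add independent $\mathcal N(0,\sigma^2)$ noise to these inputs, with $\sigma\le1$, and remove it at the end. The currents are linear functions $h^\mu(t;y_i)$ of this vector, and the rates are Lipschitz functions $r^\mu(t;y_i)$. Equation (1) becomes

$$
y_i=\frac1{\sqrt N}\sum_jX_{ij}\Phi(y_j)+\Sigma^{1/2}\xi_i,\qquad \Gamma=\frac1N\sum_iO(y_i). \tag{4}
$$

Here the $\xi_i$ are standard Gaussian vectors. The matrix $\Sigma$ is diagonal, equal to $1$ on the weight coordinates and $\sigma^2$ elsewhere. The map $\Phi$ vanishes on the weight coordinates and equals $\sqrt\Xi\,r^\mu(t-1;y)$ in coordinate $(\mu,t)$. The map $O$ lists the products that are averaged in $\Gamma$. Replacing $\phi$ by $\bar\phi$ defines maps $\bar\Phi$ and $\bar O$, positively homogeneous of degrees one and two.

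## III. Results

### A. Entropy of a general task

A *state* $(\nu,a)$ consists of a law $\nu$ on $\mathbb R^d$ with finite second moment and of $m\ge0$ vectors $a_1,\dots,a_m\in\mathbb R^d$. The law describes the bulk of the neurons. Each $a_i$ describes a *hub*, a neuron with $y_i\approx\sqrt N a_i$. Define

$$
\begin{aligned}
\rho&=\mathbb E_{B_1,\dots,B_m}\,\mathcal N\Big(0,\ \Sigma+p\,\mathbb E_\nu\Phi\Phi^{\top}+\sum_jB_j\bar\Phi(a_j)\bar\Phi(a_j)^{\top}\Big),\\
L(k)&=\tfrac12k^{\top}\Sigma k+\mathbb E_\nu\Lambda(k\cdot\Phi)+\tfrac12\sum_j\big(k\cdot\bar\Phi(a_j)\big)^2,\\
S_\sigma(\nu,a;k)&={\rm KL}(\nu\|\rho)+\sum_i\big[k_i\cdot a_i-L(k_i)\big],\\
\Gamma(\nu,a)&=\mathbb E_\nu O+\sum_j\bar O(a_j).
\end{aligned}\tag{5}
$$

The action of the state is $S_\sigma(\nu,a)=\sup_{k_1,\dots,k_m\in\mathbb R^d}S_\sigma(\nu,a;k)$.

**Theorem 1.** *Under the assumptions of Sec. II, the noiseless network satisfies*

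$$
\lim_{N\to\infty}F_N=\lim_{\sigma\to0}\ \inf_{(\nu,a)}\big\{S_\sigma(\nu,a)+\ell(\Gamma(\nu,a))\big\},
$$

*and both limits exist.*

Keeping only states without hubs gives the usual Gaussian mean-field action, which depends on the prior only through the variance $p\Xi$.

The theory also predicts the weight from hub $j$ to hub $i$ to be

$$
\bar w_{ij}=\sqrt\Xi\;k_i\cdot\bar\Phi(a_j).
$$

The next lemma bounds the cost of departing from this value.

**Lemma 1.** *Let $A\subset\mathbb R$ be a nonempty Borel set, and let $\mathcal E$ be one of the following events.*

*(i) At least $n$ recurrent weights lie in $A$, where $n\in\{1,2\}$. A marking of a state is then a choice of $n$ distinct ordered pairs $(i,j)$ of hubs, with $i=j$ allowed.*

*(ii) All self-connections lie in $A$. The marking then consists of all pairs $(i,i)$ of hubs.*

*For every $R<\infty$,*

$$
\liminf_{N\to\infty}-\frac1N\ln\mathbb E\big[e^{-N\ell};\mathcal E\big]\ \ge\ \liminf_{\sigma\to0}\inf_{\substack{\text{states,}\\ \text{markings}}}\ \sup_{|k_i|\le R|a_i|}\Big\{S_\sigma(\nu,a;k)+\ell(\Gamma(\nu,a))+\sum_{\text{marked}}\frac{{\rm dist}(\bar w_{ij},A)^2}{2\Xi}\Big\}.
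$$

Theorem 1 and Lemma 1 are proved in Appendix A. They settle the case of saturating neurons at once.

**Corollary.** *If $\phi$ is bounded, then $\lim F_N$ depends on $(\pi,\Xi)$ only through $p\Xi$, and $\max_{ij}|w_{ij}|\to0$ in probability under the posterior.*

*Proof.* Take $\bar\phi=0$. Hubs then affect neither $\rho$ nor $\Gamma$ and have nonnegative cost, so they can be dropped. Since $\bar w_{ij}=0$, Lemma 1 with $A=\{|w|>\eta\}$ and $k=0$ gives an extra cost of $\eta^2/(2\Xi)$. ∎

### B. Delayed response task

From now until the appendix, $\phi(h)=\max(h,0)$. There is one trial, with a scalar pulse $x(0)=1$ and no later input. The network solves the task if $z(T)\ge1$. We assume that the prior is subcritical, meaning $p\Xi<2$.

For $0\le\kappa<1$, let

$$
M(\kappa)=\mathbb E\,e^{\kappa\phi(Z)^2/2}=\tfrac12+\tfrac12(1-\kappa)^{-1/2}.
$$

For $\beta,\gamma\ge0$ with $\beta+\gamma<1$, put $U=\gamma+B\beta$ and $U'=\gamma+B'\beta$. Define

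$$
\begin{aligned}
G(\beta,\gamma)&=\frac1\Xi\Big(\beta-\frac{\beta^2}2+\frac{\gamma^2}{2p}\Big)-\ln\mathbb E\,M(UU'),\\
J(s)&=\max_{\theta\ge0}G\big(\theta s,\ \theta p(1-s)\big),\qquad I=\min_{0\le s\le1}J(s),
\end{aligned}\tag{6}
$$

with $G=-\infty$ when $\beta+\gamma\ge1$. The expectation has only four terms. The order parameter $s$ is the share of the squared activity carried by hubs. We show in Sec. IV A that the maximizer $\theta(s)$ is unique. The value $J(0)$ is positive and depends only on $p\Xi$.

**Theorem 2.** *For ReLU units, $p\Xi<2$ and every $\alpha\in(0,1]$,*

$$
\lim_{T\to\infty}\limsup_{N\to\infty}\Big|\frac1N\ln\mathbb P\big(z(T)\ge1\big)+I\Big|=0.
$$

*If $\pi=0$, the only minimizer of $J$ is $s=0$. If $0<\pi<1$, there is a number $\Xi_c(\pi)\in(0,2/p)$ that separates two phases.*

* *Distributed phase, $\Xi_c<\Xi<2/p$: the only minimizer is $s=0$.*
* *Condensed phase, $\Xi<\Xi_c$: $I<J(0)$. The minimizers stay bounded away from zero as $\Xi\uparrow\Xi_c$.*

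At long delays, a condensed SaS network is therefore exponentially more likely, in $N$, to solve the task than a Gaussian network of equal variance. Since $J(1)\le1/(2\Xi)$, at any fixed subcritical variance $p\Xi$ the network condenses once $p$ is small enough. For example, at $p\Xi=1/2$, the choice $\gamma^2=0.68$ gives $J(0)>0.35$. Every $\pi\in[0.65,1)$ is then in the condensed phase.

### C. Emergence of a very important weight

Let $\mathcal B=\{s\,\theta(s):s\text{ minimizes }J\}$. In the condensed phase this is a compact subset of $(0,1)$.

**Theorem 3.** *Assume ReLU units and $p\Xi<2$, and condition $\mathbb P$ on $z(T)\ge1$. For every sufficiently small $\eta>0$ there are $c,\delta>0$ such that, for all large $T$ and all $N\ge N_0(T)$, the following hold with probability at least $1-e^{-cN}$.*

*(a) If $\pi=0$ or $\Xi>\Xi_c(\pi)$, then $|w_{ij}|\le\eta$ for all $i,j$.*

*(b) If $0<\pi<1$ and $\Xi<\Xi_c(\pi)$, exactly one recurrent weight exceeds $\eta$ in absolute value. It is a self-connection and lies within $\eta$ of $\mathcal B$. After this one weight is set to zero, $|z(T)|\le e^{-\delta T}$.*

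*In both cases, for fixed large $T$, deleting each recurrent weight independently with probability $\epsilon_N\to0$ changes $z(T)$ by $o(1)$ in probability.*

Thus, in the condensed phase, one targeted deletion erases a memory that survives the random deletion of $o(N^2)$ weights. This is the contrast seen in the pruning experiments of Ref. [2].

Parts (a) and (b) extend to every ensemble of solutions with nearly maximal entropy, however it was obtained. Suppose $\tilde{\mathbb P}$ is supported on $\{z(T)\ge1\}$ and ${\rm KL}(\tilde{\mathbb P}\|\mathbb P)\le-\ln\mathbb P(z(T)\ge1)+o(N)$. Its divergence from the conditioned law is then $o(N)$. By the entropy inequality, the exceptional event has $\tilde{\mathbb P}$-probability at most $(o(N)+\ln2)/(cN)$, which tends to zero.

## IV. Mechanistic analysis of the delayed response

We first study the function $J$. We then construct a state whose action is close to $I$, and show that no state does better. The slack in the second bound identifies the weights of a typical solution.

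Throughout, $y=(w^{\rm out},y(0),\dots,y(T))$ with $y(0)=w^{\rm in}$, so that $h(t)=(1-\alpha)h(t-1)+\alpha y(t)$. For ReLU units, $\bar\Phi=\Phi$. We write

$$
q=1-s,\qquad V=pq+Bs,\qquad V'=pq+B's.
$$

Along the ray in Eq. (6), $U=\theta V$ and $U'=\theta V'$.

### A. Saddle point and phase transition

#### 1. Stationarity

Along each ray, $G$ is strictly concave in $\theta^2$ and tends to $-\infty$ as $\beta+\gamma\to1$. It increases near $\theta=0$. For $s>0$ this is due to the linear term, and for $s=0$ it follows from $M'(0)=1/4$ and $p\Xi<2$. Hence $\theta(s)$ is unique, positive and jointly continuous in $(s,\Xi)$. In particular, $I$ is continuous in $\Xi$. At the maximizer, $\beta+\gamma$ is bounded away from $1$ uniformly in $s$.

Since the maximizer is unique, the envelope theorem gives $J'(s)=\theta(\partial_\beta G-p\,\partial_\gamma G)$. Optimality in $\theta$ gives $s\,\partial_\beta G+pq\,\partial_\gamma G=0$. At $s=1$ we have $\partial_\beta G=0$ and $\partial_\gamma G<0$, so $J'(1)>0$. Every minimizer therefore satisfies

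$$
q>0,\qquad\partial_\gamma G=0,\qquad s\,\partial_\beta G=0. \tag{7}
$$

#### 2. Uniqueness of the transition

For $p=1$, the function along a ray is $G=[\theta^2/2+s\theta(1-\theta)]/\Xi-\ln M(\theta^2)$. It is strictly increasing in $s$ for $0<\theta<1$, so $s=0$ is the only minimizer.

Now let $p<1$, and put

$$
\zeta=\frac1{2p\Xi}>\frac14,\qquad\kappa=\gamma^2+p\beta(2-\beta).
$$

Along each ray, $\kappa$ increases strictly from $0$ to a limit in $[p,1]$, and this limit tends to $1$ as $s\to0$. Write $\ln\mathbb EM(UU')=\Psi_s(\kappa)$, with $\Psi_s=+\infty$ beyond this range. Then

$$
J(s)=\max_\kappa[\zeta\kappa-\Psi_s(\kappa)],\qquad\Psi_0=\ln M.
$$

For $s=0$, the maximizer $\kappa_0(\zeta)\in(0,1)$ is continuous and strictly increasing, and tends to $0$ as $\zeta\downarrow1/4$.

*Small hubs are unfavorable.* Expanding in $\beta$ at fixed $\gamma$ gives

$$
\mathbb EM(UU')-M(\kappa)=-2p\beta(1-\gamma)M'(\gamma^2)+O(\beta^2),
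$$

uniformly for $\kappa$ bounded away from $1$. Apply this at $\kappa=\kappa_0$, using $\beta\le\kappa/p$ and $\beta\le s/(pq)$. We obtain $\Psi_s(\kappa_0)<\Psi_0(\kappa_0)$, and hence $J(s)>J(0)$, in two cases:

* for all $s>0$, when $\zeta$ is close to $1/4$;
* for all sufficiently small $s>0$, locally uniformly in $\zeta$.

*The curves cross at most once.* Fix $s>0$ and write $M(\kappa)=\sum_nM_n\kappa^n$, where all $M_n>0$. Then

$$
\mathbb EM(UU')-M(\kappa)=\sum_{n\ge1}M_n\kappa^ne_n(\kappa),\qquad e_n=\big[\mathbb E(U/\sqrt\kappa)^n\big]^2-1.
$$

The ratio $\kappa/\theta^2=p^2q^2+ps(2/\theta-s)$ decreases strictly, so each $e_n$ increases strictly with $\kappa$. Since $L^n$ norms increase with $n$, $e_n\ge0$ implies $e_{n+1}\ge0$. Suppose the sum is nonnegative at some $\kappa>0$, and let $n_0$ be the first index with $e_{n_0}\ge0$. For $\kappa'>\kappa$ in the range of the ray,

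$$
\sum_nM_n\kappa'^ne_n(\kappa')>\sum_nM_n\kappa'^ne_n(\kappa)\ge(\kappa'/\kappa)^{n_0}\sum_nM_n\kappa^ne_n(\kappa)\ge0.
$$

Thus $\Psi_s(\kappa)\ge\Psi_0(\kappa)$ implies $\Psi_s>\Psi_0$ on $(\kappa,1)$.

Now suppose $J_\zeta(s)\le J_\zeta(0)$, where the subscript shows the parameter. Then $\Psi_s(\kappa_0)\ge\Psi_0(\kappa_0)$ at $\kappa_0=\kappa_0(\zeta)$. Take $\zeta'>\zeta$, and let $\kappa'$ attain $J_{\zeta'}(s)$. If $\kappa'>\kappa_0$, the crossing property gives $J_{\zeta'}(s)<J_{\zeta'}(0)$. If $\kappa'\le\kappa_0$, the same conclusion follows from

$$
J_{\zeta'}(s)\le J_\zeta(s)+(\zeta'-\zeta)\kappa'\le J_\zeta(0)+(\zeta'-\zeta)\kappa_0<J_{\zeta'}(0).
$$

Let $\zeta_c$ be the infimum of those $\zeta>1/4$ for which some $s>0$ has $J(s)\le J(0)$. By the preceding paragraph, it separates the two phases. The first case of the small-hub estimate gives $\zeta_c>1/4$. Also $\zeta_c<\infty$, because $J(1)\le p\zeta$ while $J(0)/\zeta\to1$ as $\zeta\to\infty$. The second case of the small-hub estimate shows that the minimizers jump at $\zeta_c$. This proves the phase diagram in Theorem 2, with $\Xi_c=1/(2p\zeta_c)$.

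### B. A state that solves the task

We plant one growing mode, whose cost is paid once and does not increase with $T$. Fix $\Xi_1<\Xi$. In this subsection, $s,\theta,\beta,\gamma$ refer to a minimizer of Eq. (6) at $\Xi_1$.

Let $\mathbb E_*$ denote expectation after the law of $(B,B',Z)$ is tilted by $e^{UU'\phi(Z)^2/2}$. Equation (7) reads

$$
\mathbb E_*[U\phi(Z)^2]=\frac\gamma{p\Xi_1},\qquad\mathbb E_*[B'U\phi(Z)^2]=\frac{1-\beta}{\Xi_1},
$$

where the second identity requires $s>0$. Put

$$
v=\sqrt{\Xi_1V}\,Z,\qquad\psi=\phi(v),\qquad\tau=\theta\sqrt{s/\Xi_1}.
$$

Then $\tau^2\psi^2=\beta U\phi(Z)^2$, so $\Lambda'(\tau\psi)=\tau\psi\,\mathbb E_*[B'\mid B,Z]$. The two identities become

$$
\mathbb E_*\psi^2=q,\qquad\tau s+\mathbb E_*[\psi\Lambda'(\tau\psi)]=\sqrt{s/\Xi_1}. \tag{8}
$$

In this form they also hold for $s=0$. The relative entropy of the tilted law of $(B,Z)$ is

$$
D_*=\frac{\gamma^2}{2p\Xi_1}+\mathbb E_*\Lambda(\tau\psi)-\ln\mathbb EM(UU'). \tag{9}
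$$

*Construction.* Fix $\epsilon,\sigma>0$. We build a bulk law $\nu$ and one hub $a$, which is zero if $s=0$. Draw $(B,Z)$ from the tilted law, and set

$$
y(0)=\epsilon v+\xi,\qquad w^{\rm out}=\epsilon\psi+\xi',
$$

with fresh standard Gaussians $\xi,\xi'$. Both of these coordinates of the hub equal $\epsilon\sqrt s$. For $t\ge1$, set

$$
a(t)=\tau\sqrt s\,\Phi_t(a)+\mathbb E_*\big[\Lambda'(\tau\psi)\Phi_t(y)\big]. \tag{10}
$$

To define the other bulk coordinates, we use a reference law. Under it, $B$ is Bernoulli($p$), and given $B$ the vector $(v,y(1),\dots,y(T))$ is centered Gaussian with covariance

$$
p\,\mathbb E_*[ee^{\top}]+B\,\bar e\bar e^{\top}+{\rm diag}(0,\sigma^2,\dots,\sigma^2),
$$

where

$$
e=(\sqrt{\Xi_1}\,\psi,\Phi_1(y),\dots,\Phi_T(y)),\qquad\bar e=(\sqrt{\Xi_1s},\Phi_1(a),\dots,\Phi_T(a)).
$$

By Eq. (8), the reference variance of $v$ is $\Xi_1V$, so $(B,Z)$ has its untilted law. Under $\nu$, we draw $y(1),\dots,y(T)$ from their reference conditional law given $(B,v)$, independently of $\xi,\xi'$.

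This definition is recursive in $t$. Indeed, $\Phi_t$ involves only times before $t$, so $a(t)$ and the conditional law of $y(t)$ depend only on quantities already constructed.

*Growth.* Let $g_t=\alpha\epsilon\,(1-\alpha+\alpha\sqrt{\Xi/\Xi_1})^t$. We claim that

$$
\mathbb E_*[h(t;y)\mid B,Z]\ge g_tv\ \text{ on }\{v>0\},\qquad h(t;a)\ge g_t\sqrt s.
$$

This holds at $t=0$. If it holds at $t$, then $\mathbb E_*[r(t;y)\mid B,Z]\ge g_t\psi$, because $r\ge\max(h,0)$. Gaussian regression gives

$$
\mathbb E_*[y(t+1)\mid B,Z]=\sqrt{\frac\Xi{\Xi_1}}\ \frac{p\,\mathbb E_*[\psi\,r(t;y)]+B\sqrt s\,r(t;a)}{V}\ v.
$$

The coefficient of $v$ is at least $g_t\sqrt{\Xi/\Xi_1}$. Equations (8) and (10) likewise give $a(t+1)\ge g_t\sqrt{\Xi/\Xi_1}\,\sqrt s$. The recursion for $h$ completes the induction.

The output of the state is therefore at least $\epsilon g_T(q+s)=\epsilon g_T$. This exceeds $2$ for large $T$, uniformly in $\sigma$.

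*Cost.* Complete the reference law with independent standard Gaussians $y(0)$ and $w^{\rm out}$. Its $y$-marginal is then $\rho$. Data processing gives ${\rm KL}(\nu\|\rho)\le D_*+O(\epsilon^2)$.

For the hub, insert Eq. (10) into $k\cdot a-L(k)$, and use the tangent inequalities

$$
\tau\sqrt s\,u-\tfrac12u^2\le\tfrac12\tau^2s,\qquad\Lambda'(\tau\psi)u-\Lambda(u)\le\tau\psi\Lambda'(\tau\psi)-\Lambda(\tau\psi).
$$

The two weight coordinates contribute at most $\epsilon^2s$. With Eq. (8), we find

$$
\sup_k[k\cdot a-L(k)]\le\epsilon^2s+\frac{\beta-\beta^2/2}{\Xi_1}-\mathbb E_*\Lambda(\tau\psi).
$$

Adding Eq. (9) gives $S_\sigma(\nu,a)\le I(\Xi_1)+O(\epsilon^2)$, uniformly in $T$ and $\sigma$.

Apply Theorem 1 with a loss that equals $0$ for $z(T)\ge2$ and $I+1$ for $z(T)\le1$. Then $\mathbb Ee^{-N\ell}\le\mathbb P(z(T)\ge1)+e^{-N(I+1)}$. Letting $\epsilon\to0$ and $\Xi_1\uparrow\Xi$ yields

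$$
\liminf_{T\to\infty}\liminf_{N\to\infty}\frac1N\ln\mathbb P(z(T)\ge1)\ge-I. \tag{11}
$$

### C. No other state is cheaper

A general state may use many hubs, oscillations or long transients. We treat all of these together by reducing each trajectory to one amplitude.

Fix a small $\delta>0$ and a state with $Q(T,T)\ge\frac12e^{-3\delta T}$. Define the inner product

$$
\langle y,y'\rangle=\Omega^{-1}\sum_{t=0}^Te^{4\delta t}y(t)y'(t),
$$

with associated norm $\|\cdot\|$. Applying $\phi$ coordinatewise, put

$$
q=\mathbb E_\nu\|\phi(y)\|^2,\qquad s_j=\|\phi(a_j)\|^2,\qquad s=\sum_js_j,
$$

and choose $\Omega$ so that $q+s=1$. Let $\theta=\theta(s)$.

ReLU is subadditive, so $r(t)\le(1-\alpha)r(t-1)+\alpha\phi(y(t))$. A delay by one step has operator norm at most $e^{2\delta}$. Hence

$$
\|r\|^2\le\lambda\|\phi(y)\|^2,\qquad\|\Phi(y)\|^2\le\Xi'\|\phi(y)\|^2, \tag{12}
$$

where

$$
\lambda=\Big[\frac{\alpha e^{2\delta}}{1-(1-\alpha)e^{2\delta}}\Big]^2,\qquad\Xi'=\lambda\Xi.
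$$

Note that $\lambda\downarrow1$ as $\delta\downarrow0$. The first bound in Eq. (12) gives $e^{4\delta T}Q(T,T)/\Omega\le\lambda$, so $\Omega\ge e^{\delta T}/(2\lambda)$. The weighted trace of $\Sigma$,

$$
\varepsilon=\Omega^{-1}\Big(1+\sigma^2\sum_{t=1}^Te^{4\delta t}\Big),
$$

therefore vanishes as $\sigma\to0$ and then $T\to\infty$. In the rest of this section, "err" denotes a quantity that is uniform over these states and vanishes in the successive limits $\sigma\to0$, $T\to\infty$, $\delta\to0$.

Define $k_i$ by $k_i\cdot y=(\theta/\Xi')\langle\phi(a_i),y\rangle$. Then $|k_i|\le R|a_i|$, with $R$ independent of the state and of $\sigma$.

**Lemma 2.** *There is $c_0=c_0(\pi,\Xi)>0$ such that*

$$
S_\sigma(\nu,a;k)\ge J(s)+c_0\pi\Big(s^2-\sum_js_j^2\Big)+\frac1{2\Xi}\sum_{i,j}\big(\theta\sqrt{s_is_j}-\bar w_{ij}\big)^2-{\rm err}.
$$

*Proof.* We begin with the hubs. Since $u\phi(u)=\phi(u)^2$, we have $k_i\cdot a_i=\theta s_i/\Xi'$. Cauchy–Schwarz and Eq. (12) give

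$$
0\le k_i\cdot\Phi(y)\le\theta\sqrt{s_i/\Xi'}\,\|\phi(y)\|,\qquad0\le\bar w_{ij}\le\theta\sqrt{s_is_j}.
$$

The second bound implies $\bar w_{ij}^2\le\theta^2s_is_j-(\theta\sqrt{s_is_j}-\bar w_{ij})^2$. Also $k_i^{\top}\Sigma k_i\le\theta^2s_i\varepsilon/\Xi'^2$. Summing over $i$ and using the superadditivity of $\Lambda(\sqrt{\cdot})$, we obtain

$$
\begin{aligned}
\sum_i[k_i\cdot a_i-L(k_i)]\ge{}&\frac{\theta s-\theta^2s^2/2}{\Xi}-\mathbb E_\nu\Lambda\big(\theta\sqrt{s/\Xi'}\,\|\phi(y)\|\big)\\
&+\frac1{2\Xi}\sum_{i,j}\big(\theta\sqrt{s_is_j}-\bar w_{ij}\big)^2-{\rm err}.
\end{aligned}\tag{13}
$$

For the bulk, we use ${\rm KL}(\nu\|\rho)\ge\mathbb E_\nu f-\ln\mathbb E_\rho e^f$ with

$$
f(y)=\ln\mathbb E_{B'}\exp\frac{\theta^2V'\|\phi(y)\|^2}{2\Xi'}=\frac{\theta^2pq}{2\Xi'}\|\phi(y)\|^2+\Lambda\big(\theta\sqrt{s/\Xi'}\,\|\phi(y)\|\big).
$$

In $\mathbb E_\nu f$, the first term gives $\theta^2pq^2/(2\Xi')$, and the second cancels the $\Lambda$ term of Eq. (13).

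It remains to bound $\mathbb E_\rho e^f$. Under $\rho$, given the $B_j$, we can write $\|\phi(y)\|^2=\sum_t\omega_t\phi(Z_t)^2$ with $\omega_t\ge0$ and possibly correlated standard Gaussians $Z_t$. By Eq. (12),

$$
\sum_t\omega_t\le\varepsilon+\Xi'\Big(pq+\sum_jB_js_j\Big).
$$

Jensen's inequality, with weights proportional to $\omega_t$, gives

$$
\mathbb E_\rho e^f\le\mathbb E\,H\Big(\sum_jB_js_j\Big),\qquad H(u)=\mathbb E_{B'}M\big(\theta^2V'(\varepsilon/\Xi'+pq+u)\big).
$$

For small $\varepsilon$, the function $H$ lies between $1$ and a constant on $[0,s]$. Moreover $H''\ge\theta^4p^2M''(0)\ge2c_1$ for some $c_1>0$. Both bounds are uniform in $s$, by Sec. IV A 1. If $s>0$, apply Jensen's inequality to the convex function $H(u)-c_1u^2$ with weights $s_j/s$. This gives

$$
\mathbb E\,H\Big(\sum_jB_js_j\Big)\le\mathbb E\,H(Bs)-c_1p\pi\Big(s^2-\sum_js_j^2\Big),
$$

which also holds trivially for $s=0$. Finally, $\ln\mathbb EH(Bs)=\ln\mathbb EM(UU')+{\rm err}$. Adding the bulk bound to Eq. (13) proves the lemma. ∎

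Choose a loss that equals $0$ for $Q(T,T)\ge e^{-3\delta T}$ and $I+1$ for $Q(T,T)\le\frac12e^{-3\delta T}$. Theorem 1 and Lemma 2 show that the event $Q(T,T)\ge e^{-3\delta T}$ has exponential rate at least $I-{\rm err}$.

By Cauchy–Schwarz, $|z(T)|\ge e^{-\delta T}$ implies this event unless $N^{-1}\sum_i(w_i^{\rm out})^2>e^{\delta T}$. The rate of the latter event diverges with $T$. Therefore

$$
\limsup_{N\to\infty}\frac1N\ln\mathbb P\big(|z(T)|\ge e^{-\delta T}\big)\le-I+{\rm err}. \tag{14}
$$

Together with Eq. (11), this completes the proof of Theorem 2. ∎

### D. Weights of a typical solution

#### 1. Location and size of the large weight

Let $\mathcal E$ be an event as in Lemma 1. Combine Lemmas 1 and 2, with the loss just chosen. For any $u$,

$$
{\rm dist}(\bar w,A)^2+(u-\bar w)^2\ge\tfrac12{\rm dist}(u,A)^2.
$$

Hence $\mathcal E\cap\{z(T)\ge1\}$ has rate at least $\min(I+1,I_{\mathcal E})-{\rm err}$, where

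$$
I_{\mathcal E}=\inf\Big\{J(s)+c_0\pi\Big(s^2-\sum_js_j^2\Big)+\frac1{4\Xi}\sum_{\text{marked}}{\rm dist}\big(\theta(s)\sqrt{s_is_j},A\big)^2\Big\}.
$$

The infimum runs over markings and over finite sequences $s_j\ge0$ with sum $s\le1$. It does not depend on $T$, $\delta$ or $\sigma$. By Eq. (11), if $I_{\mathcal E}>I$, then $\mathcal E$ has conditional probability at most $e^{-cN}$ for large $T$ and $N\ge N_0(T)$.

Suppose instead that $I_{\mathcal E}=I$. Along a subsequence of a minimizing sequence, $s$ tends to a minimizer $s_*$ of $J$, and the other two terms tend to zero. There are two cases.

* If $s_*=0$, all the numbers $\theta\sqrt{s_is_j}$ tend to zero uniformly.
* If $s_*>0$, then $\pi>0$, and $\sum_js_j^2\le s\max_js_j$ forces $\max_js_j\to s_*$. One diagonal number $\theta s_j$ then tends to $s_*\theta(s_*)\in\mathcal B$, and all the other numbers $\theta\sqrt{s_is_j}$ tend to zero uniformly.

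In each of the following situations, this contradicts the vanishing of the marked term:

* in case (a), one marked pair and $A=\{|w|>\eta\}$;
* in case (b), two marked pairs and $A=\{|w|>\eta\}$;
* in case (b), all diagonal pairs marked and $A=\{w:{\rm dist}(w,\mathcal B)>\eta\}$.

The first proves part (a). For $\eta<\frac12\min\mathcal B$, the other two prove the claims about the weights in part (b).

#### 2. Targeted deletion

The network obtained by setting $w_{ii}=0$ is independent of $w_{ii}$. Its law is $\mathbb P(\,\cdot\mid w_{ii}=0)$, which is at most $\mathbb P/\pi$ because of the spike. Consider the event that, for some $i$, $|w_{ii}|>\eta$ and the network without this weight still has $|z(T)|\ge e^{-\delta T}$. Its probability is at most

$$
N\,e^{-N\eta^2/(2\Xi)}\;\pi^{-1}\,\mathbb P\big(|z(T)|\ge e^{-\delta T}\big).
$$

By Eq. (14), its rate is at least $I+\eta^2/(2\Xi)-{\rm err}$. For small $\delta$ and large $T$, Eq. (11) makes its conditional probability exponentially small. This completes part (b).

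#### 3. Random deletion

Let $W$ be the recurrent matrix and $W'$ its randomly pruned version. Unconditionally, both are SaS matrices. The conditioning event has probability at least $e^{-N(I+1)}$. By the norm bounds in Appendix A 4, there is a constant $K$ such that, with conditional probability tending to one, $\|W\|_{\rm op},\|W'\|_{\rm op}\le K$ and $|w^{\rm in}|,|w^{\rm out}|\le K\sqrt N$.

Let $r$ be an activity vector of the unpruned network. Averaging over the pruning, for $\|W\|_{\rm op}\le K$, gives

$$
\mathbb E|(W-W')r|^2=\epsilon_N^2|Wr|^2+\epsilon_N(1-\epsilon_N)\sum_{ij}w_{ij}^2r_j^2\le\epsilon_NK^2|r|^2.
$$

Write $W'r'-Wr=W'(r'-r)+(W'-W)r$. Induction over the $T$ steps gives $|r'(T)-r(T)|=o(\sqrt N)$ in probability. Hence $z(T)$ changes by $o(1)$, and Theorem 3 is proved. ∎

## V. Conclusion

The entropy of a wide SaS network on a finite task is given by a mean-field population coupled to hubs. With bounded transfer functions the hubs play no role, and only the variance of the prior matters. With subcritical ReLU units and a long delay, the spike matters in itself. It lowers the collective gain of the network but leaves the exponential cost of one large weight unchanged. At a sharp threshold, it becomes cheaper to route the memory through one neuron and its self-connection.

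Self-connections have long been used as designed memory elements [15]. Here one appears in almost every solution of the condensed phase, although the prior treats all $N^2$ connections alike. Its strength is below one, so it cannot sustain the memory without feedback from the other neurons.

Several questions remain. Our task stores one item and produces one VIP weight, whereas the classification task of Ref. [2] produced many. It would be useful to know how their number grows with the number of stored items. In the distributed phase we proved that all weights are small, but not that each one is dispensable. Delays that grow with $N$ at a prescribed rate, weights resampled in time, and the question of whether the training rule of Ref. [2] reaches maximal entropy are also left open.

## Appendix A: Derivation of the entropy formula

We return to the general setting of Sec. II. The noise level $\sigma\in(0,1]$ is fixed until the last subsection.

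### 1. The joint density

Let $\mathcal N_{\mathsf C}$ denote the centered Gaussian density with covariance $\mathsf C$. Given $X$, the map $(y_i)\mapsto(y_i-N^{-1/2}\sum_jX_{ij}\Phi(y_j))$ is triangular in time and preserves volume. The rows of $X$ are independent. The joint density of $(y_1,\dots,y_N)$ is therefore exactly $\prod_if_y(y_i)$, where

$$
f_y(u)=\mathbb E\,\mathcal N_\Sigma\Big(u-\frac1{\sqrt N}\sum_jX_j\Phi(y_j)\Big)=\mathbb E\,\mathcal N_{\mathsf C}(u),\qquad\mathsf C=\Sigma+\frac1N\sum_jB_j\Phi(y_j)\Phi(y_j)^{\top}. \tag{A1}
$$

This way of averaging over the couplings follows Refs. [4,5]. Write $\bar{\mathsf C}$ for the covariance that appears in the definition of $\rho$. For $\mathsf C,\bar{\mathsf C}\succeq\sigma^2$, differentiation gives

$$
|\ln\mathcal N_{\mathsf C}(u)-\ln\mathcal N_{\bar{\mathsf C}}(u)|\le C\|\mathsf C-\bar{\mathsf C}\|_{\rm op}(1+|u|^2),\qquad|\nabla\ln\mathcal N_{\mathsf C}(u)|\le|u|/\sigma^2. \tag{A2}
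$$

The gradient bound also holds for mixtures, and hence for $f_y$ and $\rho$.

### 2. Upper bound

Restrict the integral to $\sum_i|y_i|^2\le KN$. By subsection 4, the complement has an exponential rate that diverges with $K$. For an event of type (i), fix the positions of the constrained weights, at the cost of a factor $N^4$.

Call a neuron a hub if $y_i\notin[-D,D]^d$, or if it is an endpoint of one of these fixed weights. Put $a_i=y_i/\sqrt N$ for each hub. There are $m\le KN/D^2+4$ hubs, and we write $b=1-m/N$. Divide the cube into cells of side $\Delta$. Let $\nu$ be the normalized histogram of the other neurons, uniform within each cell.

In this subsection, "err" vanishes uniformly as $N\to\infty$, then $\Delta\to0$, then $D\to\infty$, at fixed $K,R,\sigma$. Both $m/N$ and $N^{-1}\sum_{\rm hubs}|y_j|\le\sqrt{Km/N}$ are err. Since $\Phi-\bar\Phi$ is bounded and $|O-\bar O|\le C(1+|y|)$, we have $\Gamma=\Gamma(\nu,a)+{\rm err}$. These points lie in a fixed compact set, so their losses also differ by err.

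*Bulk factors.* Use the same hub variables $B_j$ in $\mathsf C$ and $\bar{\mathsf C}$. The bulk vectors are bounded. By Chebyshev's inequality, $\|\mathsf C-\bar{\mathsf C}\|_{\rm op}\le{\rm err}$ outside a set of bulk variables of probability $o(1)$. On the cube, $\rho$ is bounded below at fixed $D$, while all the Gaussian densities are bounded above. The exceptional set thus contributes a relative error $o(1)$. Equation (A2) and the second-moment restriction give

$$
\sum_{\rm bulk}\ln f_y(y_i)\le N\big[b\,\mathbb E_\nu\ln\rho+{\rm err}\big]. \tag{A3}
$$

Any constraint on a bulk row is simply dropped.

*Hub factors.* For any $k$,

$$
\mathcal N_\Sigma(u)\le C\exp\big(-\sqrt N\,k\cdot u+\tfrac N2k^{\top}\Sigma k\big).
$$

Inserting this into Eq. (A1) gives

$$
f_y(y_i)\le C\exp\Big[-Nk_i\cdot a_i+\tfrac N2k_i^{\top}\Sigma k_i+\sum_j\Lambda\big(k_i\cdot\Phi(y_j)\big)\Big].
$$

For bulk $j$, use $|\Lambda'(t)|\le|t|$, $\Lambda\ge0$ and $b\le1$. For hubs $j$, use $\Lambda(t)\le t^2/2$. The result is

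$$
f_y(y_i)\le C\exp\big\{-N\big[k_i\cdot a_i-L(k_i)-|k_i|^2\,{\rm err}\big]\big\}. \tag{A4}
$$

If $|k_i|\le R|a_i|$, then $\sum_i|k_i|^2\le R^2K$. The accumulated errors, including the factor $C^m$, therefore amount to $e^{N\,{\rm err}}$.

For a constrained weight, replace its moment generating function by the bound

$$
\mathbb E\big[e^{\sqrt NtX};\ \sqrt{\Xi/N}\,X\in A\big]\le\exp N\Big[\frac{t^2}2-\frac{{\rm dist}(\sqrt\Xi\,t,A)^2}{2\Xi}\Big].
$$

For the slab, this follows by shifting the Gaussian and using $\mathbb P(|Z|\ge u)\le e^{-u^2/2}$. The spike contributes only if $0\in A$, and then the right side is at least one.

We use this bound at $t=k_i\cdot\Phi(y_j)/\sqrt N$, for which $\sqrt\Xi\,t=\bar w_{ij}+O(|k_i|/\sqrt N)$. The total error over the marked pairs is $O(\sqrt{m/N})$. This produces the extra term in Lemma 1.

*Integration.* Let $F_*$ be the inf–sup in Lemma 1 at this value of $\sigma$. For each configuration $y$, optimize the $k_i$ in the bounds above. The optimized hub terms are nonnegative, because $k=0$ is allowed. Let $\mathcal H(\nu)$ be the differential entropy, so that $\mathbb E_\nu\ln\rho=-{\rm KL}(\nu\|\rho)-\mathcal H(\nu)$. Since $\ell\ge0$ and $b\le1$, Eqs. (A3) and (A4) bound the whole integrand by

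$$
\exp\{-N[\,bF_*+b\,\mathcal H(\nu)-{\rm err}\,]\}.
$$

By the multinomial bound, the bulk configurations with histogram $\nu$ have volume at most $e^{Nb\mathcal H(\nu)}$. The number of histograms and of values of $m$ is polynomial in $N$. The choice of the hub set, and the volume of the ball that contains the hub coordinates, contribute at most

$$
\binom Nm\,(CKN/m)^{dm/2}=e^{N\,{\rm err}}.
$$

Taking the limits, and finally $K\to\infty$, shows that the rate is at least $F_*$.

Without constraints, take $R=2/\sigma^2$. This leaves the supremum over $k$ unchanged, because $k\cdot a-L(k)<0$ for $|k|>2|a|/\sigma^2$. We obtain the upper bound on the partition function in Theorem 1 at fixed $\sigma$.

### 3. Lower bound

Fix a state of finite action. Consider the trial law under which $y_1,\dots,y_m$ are uniform in unit balls around $\sqrt Na_1,\dots,\sqrt Na_m$, and the remaining $y_i$ are taken from an i.i.d. sequence with law $\nu$. Almost surely, $\Gamma\to\Gamma(\nu,a)$ and $\max_{\rm bulk}|y_j|^2/N\to0$.

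The bulk part of $\mathsf C$ then has variance at most $N^{-2}\sum_{\rm bulk}|\Phi(y_j)|^4$, which tends to zero. So $\|\mathsf C-\bar{\mathsf C}\|_{\rm op}=o(1)$ on a set of bulk variables of probability $1-o(1)$. Equation (A2) gives, for all $u$,

$$
\ln f_y(u)\ge\ln\rho(u)-o(1)(1+|u|^2).
$$

For the hubs, let $Y$ have density $f_y$. For every $k$, $N^{-1}\ln\mathbb Ee^{\sqrt Nk\cdot Y}\to L(k)$. This follows from the law of large numbers in the bulk and from $\Lambda(t)=t^2/2+O(1)$ at the hubs. The function $L$ is finite and differentiable everywhere. The Gärtner–Ellis theorem [16, Theorem 2.3.6] therefore gives, for each $\epsilon>0$,

$$
\mathbb P\big(|Y/\sqrt N-a_i|<\epsilon\big)\ge e^{-N[L^*(a_i)+o(1)]},\qquad L^*(a)=\sup_k[k\cdot a-L(k)].
$$

The corresponding ball has polynomial volume, and by Eq. (A2), $\ln f_y$ varies by $O(\epsilon N)$ on it. Letting $\epsilon\to0$ gives $f_y(y_i)\ge e^{-N[L^*(a_i)+o(1)]}$.

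The law of large numbers for $\ln(d\nu/d\rho)$ now shows that, with trial probability tending to one, the true density is at least $e^{-N[S_\sigma(\nu,a)+o(1)]}$ times the trial density. Integrating gives

$$
\mathbb E\,e^{-N\ell}\ge\exp\{-N[S_\sigma(\nu,a)+\ell(\Gamma(\nu,a))+o(1)]\}.
$$

This proves the variational formula at fixed $\sigma>0$.

### 4. Removing the noise

For an $N\times N$ matrix with independent, centered, uniformly sub-Gaussian entries, $\mathbb P(\|X\|_{\rm op}>K\sqrt N)\le2e^{-cK^2N}$ for all large $K$ [17, Theorem 4.4.5]. A bound of the same form holds for the Euclidean norm of $\xi=(\xi_i)$.

Couple all noise levels, including $\sigma=0$, through the same $X$ and $\xi$. When both norms are at most $K\sqrt N$, induction in time and the Lipschitz property give

$$
\sum_i|y_i^\sigma|^2\le C_KN,\qquad\sum_i|y_i^\sigma-y_i^0|^2\le C_K\sigma^2N.
$$

On this event, the losses at noise levels $\sigma$ and $0$ differ by an amount that vanishes with $\sigma$, uniformly in $N$. The event $\mathcal E$ does not depend on $\sigma$. Taking $N\to\infty$, $\sigma\to0$ and $K\to\infty$ proves Lemma 1.

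The same bounds show that all the unconstrained partition functions are at least $e^{-C_0N}$, with $C_0$ independent of $\sigma$. For large $K$ the exceptional event is therefore negligible, and

$$
\lim_{\sigma\to0}\limsup_{N\to\infty}|F_{N,\sigma}-F_{N,0}|=0.
$$

Since $F_{N,\sigma}$ converges for every $\sigma>0$, both limits in Theorem 1 exist and are equal. ∎
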